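\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\kl}{kl}

\title{Optimal convergence rates of approximate primal solutions\\ in dual first-order methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A dual first-order method learns about a constrained convex program by minimizing its Lagrangian at a sequence of multipliers. Consider a strongly convex objective, convex $L_i$-Lipschitz inequality constraints, linear equality constraints with matrix $A$, and a set constraint. Lu and Johansson bounded the suboptimality and infeasibility of the Lagrangian minimizer by $O(1/\sqrt{k})$ for the projected dual gradient method and by $O(1/k)$ for fast dual gradient methods. Later methods reach $O(1/k^2)$. We show that the optimal rate of deterministic methods on this class, after $k$ Lagrangian minimizations, is of order
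\[
\frac{\sum_i L_i^2}{k^3}+\frac{\sigma_{\max}^2(A)}{k^2}.
\]
For inequality constrained problems, the dual gap, suboptimality, and infeasibility are thus $O(1/k^3)$, and the distance to the primal optimum is $O(1/k^{3/2})$. The inequality constraints may be nonlinear and nondifferentiable, and the bounds contain no logarithmic or dimensional factors. The result concerns the number of Lagrangian minimizations; the computation between them is not counted.
\end{abstract}

\noindent\textbf{Key words.} dual optimization, primal convergence, oracle complexity

\section{Introduction}

When the constraints of a convex program are moved into its objective, the remaining minimization often splits into small independent pieces. Dual first-order methods exploit this. They repeatedly announce a multiplier, obtain the minimizer of the Lagrangian, and use the constraint values there to choose the next multiplier. Their cost is usually measured by the number $k$ of such Lagrangian minimizations.

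What one wants in the end is a primal solution, and the natural candidate is the Lagrangian minimizer itself. Lu and Johansson \cite{LJ} studied it for problems with a strongly convex objective, convex Lipschitz inequality constraints, linear equalities, and a set constraint. Their main theorem \cite[Theorem~4.3]{LJ} concerns the projected dual gradient method. Under an additional smoothness assumption on the constraints, it gives a dual gap of $O(1/k)$ and a primal distance, suboptimality, and infeasibility of $O(1/\sqrt k)$. For fast gradient methods they obtain $O(1/k^2)$ and $O(1/k)$.

Better primal rates are known. Weighted averages of the primal iterates have suboptimality and infeasibility $O(1/k^2)$ \cite{NP,NPN}. For the Lagrangian minimizer, the rate $O(1/k^{3/2})$ was obtained in \cite{NN,KF}, and the optimal methods for reducing the gradient mapping \cite{LPR,LOZ} give $O(1/k^2)$ when applied to the dual. The exponent $2$ cannot be improved when the constraints are measured by a spectral norm \cite{Nem,OX}. However, \cite{LJ} measures the inequality constraints by their individual Lipschitz constants $L_i$, through $\sum_iL_i^2$. The hard instances need about $k$ constraints, so they do not rule out a faster rate in terms of this sum.

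In this paper, we determine the optimal rate for the problem class of \cite{LJ}, without the additional assumptions used there. Let $\theta$ be the strong convexity parameter, let $A$ be the matrix of the equality constraints, and put
\begin{equation}\label{eq:eps}
\varepsilon_k=\frac1\theta\Bigl(\frac{\sum_iL_i^2}{k^3}+\frac{\sigma_{\max}^2(A)}{k^2}\Bigr).
\end{equation}
We construct a dual first-order method whose dual gap, suboptimality, and infeasibility are $O(\varepsilon_k)$ and whose primal distance is $O(\sqrt{\varepsilon_k/\theta})$, for every $k\ge1$ (Theorem~\ref{thm:main}). It needs no bound on the optimal multiplier. We also prove a matching lower bound for all deterministic methods (Theorem~\ref{thm:lower}). For inequality constrained problems, the rates at the Lagrangian minimizer compare as follows.

\begin{center}
\begin{tabular}{lccc}
\hline
 & dual gap & distance & suboptimality, infeasibility\\
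\hline
projected gradient \cite{LJ} & $k^{-1}$ & $k^{-1/2}$ & $k^{-1/2}$\\
fast gradient \cite{LJ} & $k^{-2}$ & $k^{-1}$ & $k^{-1}$\\
\cite{LPR,LOZ} applied to the dual & $k^{-2}$ & $k^{-1}$ & $k^{-2}$\\
Theorem~\ref{thm:main} & $k^{-3}$ & $k^{-3/2}$ & $k^{-3}$\\
\hline
\end{tabular}
\end{center}

The method fits a linear model to the constraints while it optimizes, although they may be far from linear. This works because their linearization errors are nonnegative and, once weighted by a multiplier, sum to at most the Lagrangian gap at that multiplier. An entropic geometry makes these weighted errors the only ones that matter.

The remaining sections are arranged as follows. Section~\ref{sec:form} states the problem, and Section~\ref{sec:err} bounds the primal errors by a dual residual. Section~\ref{sec:conv} develops the method and its rates, Section~\ref{sec:lower} gives the lower bound, and Section~\ref{sec:concl} concludes. All proofs are collected in the appendix.

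\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\mathcal P_D$ for the projection onto $D$, and $\mathcal N_D(u)$ for the normal cone of $D$ at $u$. On a vector or matrix, a subscript $i$ denotes a component or a column. The last $p$ components of a vector $z$ form $z^\circ$, where $p$ is the number of equality constraints. For $s,s'\ge0$, let $\kl(s,s')=s\ln(s/s')-s+s'\in[0,\infty]$, with the usual conventions at zero. From Section~\ref{sec:err} on, $O(\cdot)$ hides absolute constants only.

\section{Problem formulation}\label{sec:form}

The problem under study is
\begin{equation}\label{eq:P}
\text{minimize } f(x)\quad\text{subject to}\quad g_i(x)\le0\ \ (i=1,\dots,m),\quad Ax+b=0,\quad x\in X,
\end{equation}
where $X\subseteq\R^n$ is nonempty, closed, and convex, and $A\in\R^{p\times n}$. Define
\begin{gather*}
c(x)=(g_1(x),\dots,g_m(x),Ax+b),\qquad \Lag(x,u)=f(x)+u^Tc(x),\\
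D=\R^m_+\times\R^p,\qquad d(u)=\min_{x\in X}\Lag(x,u)\quad(u\in D).
\end{gather*}
Let $f^\star$ be the optimal value of \eqref{eq:P}, let $d^\star=\sup_Dd$, and let $D^\star$ be the set of maximizers of $d$.

\begin{assumption}\label{asm}
\leavevmode
\begin{enumerate}
\item[(a)] $f$ is finite and lower semicontinuous on $X$, and $f-\frac\theta2\|\cdot\|^2$ is convex on $X$ for some $\theta>0$.
\item[(b)] Each $g_i$ is convex and $L_i$-Lipschitz on $X$, with $L_i>0$.
\item[(c)] $D^\star\ne\emptyset$ and $d^\star=f^\star$.
\item[(d)] Either $m\ge1$ or $A\neq0$.
\end{enumerate}
\end{assumption}

This is Assumption~1 of \cite{LJ}, with Slater's condition replaced by its consequence (c). Throughout,
\[
S=\sum_{i=1}^mL_i^2,\qquad \sigma=\sigma_{\max}(A),\qquad L=\frac{S+\sigma^2}{\theta},
\]
with $\sigma=0$ if $p=0$. For $u\in D$, the Lagrangian has a unique minimizer $\bar x(u)$ over $X$, and
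\begin{equation}\label{eq:growth}
\Lag(x,u)\ge d(u)+\tfrac\theta2\|x-\bar x(u)\|^2,\qquad x\in X.
\end{equation}
The unique solution of \eqref{eq:P} is $x^\star=\bar x(u^\star)$ for any $u^\star\in D^\star$. We write $\nabla d(u)=c(\bar x(u))$, which Lemma~\ref{lem:smooth} justifies. As in \cite{LJ}, infeasibility is measured by
\[
\Delta(x)=\Bigl(\|Ax+b\|^2+\sum_{i=1}^m\max\{0,g_i(x)\}^2\Bigr)^{1/2}.
\]

A \emph{call} at $u\in D$ returns $\bar x(u)$, $d(u)$, and $\nabla d(u)$. These determine the affine function $\Lag(\bar x(u),\cdot)$. A \emph{dual first-order method} is given the dimensions, the constants $\theta,L_1,\dots,L_m,\sigma$, and a starting point $u_0\in D$. It obtains all other information through calls. In particular, it never sees a subgradient of $f$ or $g_i$.

\subsection{Comparison with related work}

Rates beyond classical acceleration have recently been found in two other settings. Karmarkar, O'Carroll, and Sidford \cite{KOS1,KOS2} solve matrix games with $\tilde O(\epsilon^{-2/3})$ matrix-vector products. Each of their steps either makes progress or improves a model of the matrix, and a Frobenius norm limits the number of improvements. We borrow this principle. Their problem has one fixed matrix and explicitly known model subproblems. Here no fixed matrix generates the differences $c(x')-c(x)$, and $f$ and $X$ are accessible only through calls.

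Mart\'inez-Rubio, Bullins, Guzm\'an, and Molina \cite{MBGM} obtain the rate $\tilde O(1/k^3)$ for Euclidean-smooth functions on an $\ell_1$ ball, using a level method with slowly moving centers; see also \cite{Log}. Their gain requires a domain that is small relative to the norm of smoothness. Our situation is the reverse: Assumption~\ref{asm}(b) makes $d$ smooth in a weighted $\ell_1$ norm, while the multipliers range over a Euclidean ball. Obozov and Gasnikov \cite{OG} combine acceleration with cutting planes to obtain optimal dimension-dependent bounds. Cutting-plane bounds improve on acceleration once $k$ exceeds the dimension, whereas ours are of interest before that point.

Several other ingredients have known origins. The alternative between an ascent step and a cut comes from accelerated level methods \cite{Lan} and also drives \cite{MBGM,OG}. Our potential is a regularized form of Hadwiger's integral for the Wills functional \cite{Had}, and its analysis adapts Gr\"unbaum's centroid argument \cite{Gru}. Related weighted or inflated centroids appear in \cite{BKLLS,Gol}. Penalizing a coordinate by its squared errors, and increasing its regularization accordingly, are ideas from online learning \cite{CMS,DHS}. The model is fitted by recursive least squares. The passage from a small gap to a small residual is a variant of recursive, or accumulative, regularization \cite{AZ,LOZ}.

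\section{Primal errors and the dual residual}\label{sec:err}

This section records standard estimates in the form that we need. For $u\in D$ and $\mu>0$, let
\[
\res(u)=\min_{\nu\in\mathcal N_D(u)}\|\nabla d(u)-\nu\|,\qquad \T_\mu(u)=\mathcal P_D[u+\nabla d(u)/\mu].
\]
The analysis in \cite{LJ} works with local Lipschitz constants of $\nabla d$. Assumption~\ref{asm} in fact supplies a global one; compare \cite[Lemma~1]{NPN}.

\begin{lemma}\label{lem:smooth}
Let Assumption~\ref{asm} hold. For all $u,v\in D$ and $\mu\ge L$,
\begin{gather}
\|\nabla d(u)-\nabla d(v)\|\le L\|u-v\|,\label{eq:lip}\\
-\tfrac L2\|u-v\|^2\le d(v)-d(u)-\nabla d(u)^T(v-u)\le0,\label{eq:quad}\\
\tfrac12\res(\T_\mu(u))\le\mu\|\T_\mu(u)-u\|\le\res(v)+3\mu\|u-v\|.\label{eq:step}
\end{gather}
\end{lemma}
\begin{proof}Deferred to Appendix~\ref{app:smooth}.\end{proof}

In particular, $\res(u)=0$ exactly when $u\in D^\star$. The residual controls all the errors of interest.

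\begin{proposition}\label{pro:err}
Let Assumption~\ref{asm} hold. For all $u\in D$, $u^\star\in D^\star$, and $x\in X$,
\begin{gather}
\tfrac\theta2\|\bar x(u)-x^\star\|^2\le d^\star-d(u)\le\|u-u^\star\|\res(u),\label{eq:e1}\\
\Delta(\bar x(u))\le\res(u),\qquad f(\bar x(u))-f^\star\le\|u\|\res(u),\label{eq:e2}\\
\tfrac\theta2\|x-x^\star\|^2\le f(x)-f^\star+\|u^\star\|\Delta(x).\label{eq:e3}
\end{gather}
\end{proposition}
\begin{proof}Deferred to Appendix~\ref{app:err}.\end{proof}

The first inequality in \eqref{eq:e1} is \cite[Theorem~3.2]{LJ}. Our task is therefore to produce bounded multipliers with residual of order $\varepsilon_k$.

\section{Primal convergence in an optimal dual first-order method}\label{sec:conv}

We first introduce a potential that measures how much room is left for a good multiplier. We then use it to reduce the dual gap, and finally the residual. The numerical constants are chosen for ease of checking.

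\subsection{A potential for the dual variables}

The method works with a lifted variable $z\in\R_+^{2m}\times\R^p$. Its first $2m$ components encode increases and decreases of the inequality multipliers. A \emph{state} is a triple $(Q,\Phi,E)$ with the following properties:
\begin{itemize}
\item $Q\subset\R_+^{2m}\times\R^p$ is nonempty, compact, and convex.
\item $E\in\R^{t\times(2m+p)}$ for some $t\ge0$, and its last $p$ columns vanish. We put $\kappa_i=(1+\|E_i\|^2)^{1/2}$.
\item $\Phi$ is continuous on $Q$, and $\Phi(z)-\sum_{i\le2m}\kappa_iz_i\ln z_i-\frac12\|z^\circ\|^2$ is convex on $Q$.
\end{itemize}
For a compact set $K$ and a continuous function $\Psi$ on $K$, define
\begin{equation}\label{eq:Z}
Z(K,\Psi,E)=(2\pi)^{-t/2}\int_{\R^t}\exp\Bigl(-\min_{z\in K}\bigl[\Psi(z)+\tfrac12\|w-Ez\|^2\bigr]\Bigr)\,dw.
\end{equation}
This is $0$ if $K$ is empty and $\exp(-\min_K\Psi)$ if $t=0$. The \emph{potential} of a state is $Z(Q,\Phi,E)$. Keeping $z$ fixed in \eqref{eq:Z} shows that
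\begin{equation}\label{eq:Zlow}
Z(Q,\Phi,E)\ge e^{-\Phi(z)},\qquad z\in Q.
\end{equation}

The strictly convex function $\Phi_w(z)=\Phi(z)+\frac12\|w-Ez\|^2$ has a unique minimizer $z(w)$ on $Q$, which depends continuously on $w$. Let $\varphi(w)$ be the minimum value, and let $w$ be random with density proportional to $e^{-\varphi(w)}$. The \emph{center} of the state is $\bar z=\Ex\,z(w)\in Q$.

We also attach a norm to the state. Let $\A$ be the set of vectors $\alpha+E^T\gamma$, with $\alpha\in\R^{2m+p}$ and $\gamma\in\R^t$, such that $|\alpha_i|\le\kappa_i$ for $i\le2m$ and $V(\bar z)\le1/100$, where
\begin{equation}\label{eq:V}
V(z)=\sum_{i\le2m}\frac{z_i\alpha_i^2}{\kappa_i}+\|\alpha^\circ\|^2+\|\gamma\|^2.
\end{equation}
The set $\A$ is a compact, convex, symmetric neighborhood of the origin. Hence $\|z\|_\A=\max_{a\in\A}a^Tz$ is a norm whose dual unit ball is $\A$.

The first lemma says that a cut which stays away from the center removes a fixed fraction of the potential.

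\begin{lemma}\label{lem:cut}
Let $(Q,\Phi,E)$ be a state, and let $K\subseteq Q$ be closed and convex. If $\|z-\bar z\|_\A\ge4$ for all $z\in K$, then $Z(K,\Phi,E)\le0.77\,Z(Q,\Phi,E)$.
\end{lemma}
\begin{proof}Deferred to Appendix~\ref{app:cut}.\end{proof}

The second lemma applies when a cut $\ell\ge0$ removes little. In that case we can afford to subtract a multiple of $\ell$ from $\Phi$. This term will pay for the nonlinearity of the constraints.

\begin{lemma}\label{lem:tilt}
Let $(Q,\Phi,E)$ be a state. Let $\ell$ be continuous and concave on $Q$, with
\[
\ell(z)\le5+\|z-\bar z\|_\A\quad(z\in Q),\qquad Z(\{z\in Q:\ell(z)\ge0\},\Phi,E)\ge0.9\,Z(Q,\Phi,E).
\]
Let $a\in\A$ satisfy $a^T\bar z=8$ and $a^Tz\ge0$ on $Q$, and let $6r\in\A$. Put $\Psi(z)=\Phi(z)+a^Tz-\ell(z)/2400$, and obtain $E^+$ by appending the row $r^T$ to $E$. Then
\[
Z(Q,\Psi,E^+)\le e^{-1/20}Z(Q,\Phi,E).
\]
\end{lemma}
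\begin{proof}Deferred to Appendix~\ref{app:tilt}.\end{proof}

\subsection{Convergence of the dual function values}

Let $U\subset D$ be a nonempty compact convex set of diameter at most $2R$, where $R>0$. Let $\chi$ be a known finite convex function on $\R^{m+p}$. We maximize $F=d-\chi$ over $U$. Costs are expressed through
\[
N(s)=1+(Ss/\theta)^{1/3}+(\sigma^2s/\theta)^{1/2}.
\]

Fix $y_0\in U$ and $\epsilon>0$, and put
\[
\beta=\lceil10^{10}N(R^2/\epsilon)\rceil,\qquad\rho=R\,(S/\beta^2+\sigma^2/\beta)^{1/2}.
\]
These choices ensure that
\begin{equation}\label{eq:rho}
\sqrt{\beta\theta\epsilon}\ge10^9\rho,\qquad R\sqrt S\le\rho\beta,\qquad R\sigma\le\rho\sqrt\beta.
\end{equation}
The lifted variable $z$ represents the multiplier $u(z)=y_0+\rho Bz$, where $B$ is the matrix given by
\[
(Bz)_i=\frac{z_i-z_{m+i}}{L_i}\quad(i\le m),\qquad(Bz)^\circ=\frac{R}{\rho\sqrt\beta}\,z^\circ.
\]
Let $\omega_i=\omega_{m+i}=\beta L_i^2/S$ for $i\le m$, and let
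\begin{equation}\label{eq:psi}
\psi_i(s,\kappa)=\int_0^\kappa\kl(s,\omega_ie^{-\tau})\,d\tau=\kappa s\Bigl(\ln\frac s{\omega_i}-1\Bigr)+\frac{\kappa^2s}2+\omega_i(1-e^{-\kappa}).
\end{equation}
This function is nonnegative and nondecreasing in $\kappa$.

The algorithm maintains a point $y\in U$, a set $Q$, a convex function $\Omega$, and two matrices $E$ and $H$ with equally many rows. The matrix $H$ has $n$ columns, and $E^TH$ is the linear model of the scaled inequality constraints. The state is $(Q,\Phi,E)$, where
\begin{equation}\label{eq:Phi}
\Phi(z)=\sum_{i\le2m}\psi_i(z_i,\kappa_i)+\tfrac12\|z^\circ\|^2+\Omega(z)
\end{equation}
is always formed with the current $\kappa_i$. For the current $y$ and any $x\in X$, define $q(z)=y+(u(z)-y)/\beta$ and the concave function
\begin{equation}\label{eq:ell}
\ell_x(z)=\beta\Lag(x,q(z))-(\beta-1)d(y)-\chi(u(z))-F(y_0)-2\epsilon.
\end{equation}

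\begin{algorithm}\label{alg:stage}
\leavevmode

\noindent\emph{Initialization}:
\begin{enumerate}
\item Make a call at $y=y_0$. Let $\Omega=0$, let $E$ and $H$ have no rows, and let
\[
Q=\Bigl\{z\in\R_+^{2m}\times\R^p:\ u(z)\in U,\ \sum_{i\le2m}z_i\le\beta\Bigr\}.
\]
\end{enumerate}
\emph{Operation}: Repeat the round below. Return $y$ as soon as $F(y)\ge F(y_0)+\epsilon$, or $Q$ is empty, or $10^6\beta$ rounds have been made.
\begin{enumerate}
\setcounter{enumi}{1}
\item Compute the center $\bar z$ and make a call to obtain $x=\bar x(q(\bar z))$.
\item Let $z'$ maximize $\ell_x$ over $\{z\in Q:\|z-\bar z\|_\A\le5\}$, with ties broken by a fixed rule. Make a call to obtain $x'=\bar x(q(z'))$. Let $K=\{z\in Q:\ell_x(z)\ge0,\ \ell_{x'}(z)\ge0\}$.
\item (Ascent step.) If $\ell_{x'}(z')\ge-\epsilon/2$, replace $y$ by $q(z')$ and end the round.
\item (Cutting step.) If $Z(K,\Phi,E)\le0.9\,Z(Q,\Phi,E)$, replace $Q$ by $K$ and end the round.
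\item (Learning step.) Compute, for $i\le2m$ and with $a^\circ=r^\circ=0$,
\begin{gather*}
s=\|x'-x\|,\qquad\xi=\frac{x'-x}s,\qquad h=\frac{B^T(c(x')-c(x))}s,\qquad e_i=h_i-E_i^TH\xi,\\
W=\sum_{i\le2m}\frac{\bar z_ie_i^2}{\kappa_i},\qquad\tau=\frac1{3600W},\qquad a_i=\frac{8e_i^2}{\kappa_iW},\qquad r_i=\sqrt\tau\,e_i,\qquad\ell=\frac{\ell_x+\ell_{x'}}{121\rho s\sqrt W}.
\end{gather*}
Add $a^Tz-\ell(z)/2400$ to $\Omega(z)$. Append the row $r^T$ to $E$ and the row $\sqrt\tau\,\xi^T(I-H^TH)$ to $H$.
\end{enumerate}
\end{algorithm}

The next two lemmas bound the potential from above and from below.

\begin{lemma}\label{lem:learn}
Let Assumption~\ref{asm} hold. Throughout Algorithm~\ref{alg:stage}, the matrix $I-H^TH$ is positive definite. Every learning step has $s>0$ and $\sqrt W\ge1.9\cdot10^7$, produces a state, and multiplies the potential by at most $e^{-1/20}$.
\end{lemma}
\begin{proof}Deferred to Appendix~\ref{app:learn}.\end{proof}

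\begin{lemma}\label{lem:comp}
Let Assumption~\ref{asm} hold. If $\max_UF\ge F(y_0)+4\epsilon$, then throughout Algorithm~\ref{alg:stage} the set $Q$ is nonempty and the potential is at least $e^{-28805\beta}$.
\end{lemma}
\begin{proof}Deferred to Appendix~\ref{app:comp}.\end{proof}

When a much better point exists, there can thus be only $O(\beta)$ cutting and learning steps. All other rounds increase $F$. Repeating the algorithm with decreasing tolerances gives the following result.

\begin{proposition}\label{pro:gap}
Let Assumption~\ref{asm} hold. For any $\epsilon>0$, a point $y\in U$ with $\max_UF-F(y)\le\epsilon$ can be computed with $O(N(R^2/\epsilon))$ calls, all at points of $U$.
\end{proposition}
\begin{proof}Deferred to Appendix~\ref{app:gap}.\end{proof}

The sum $S$ may be large when there are many constraints. Under Slater's condition it can be avoided. Suppose that $p=0$ and that $x^{\rm s}\in X$ is strictly feasible. As in \cite{NO}, the inequality $d(0)\le\Lag(x^{\rm s},u^\star)$ gives
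\[
\sum_iL_iu^\star_i\le\bigl(f(x^{\rm s})-d(0)\bigr)\max_i\frac{L_i}{|g_i(x^{\rm s})|}.
\]
Any such bound yields the same exponent, with only a logarithmic dependence on $m$.

\begin{proposition}\label{pro:slater}
Let Assumption~\ref{asm} hold with $p=0$. Suppose that a number $\Lambda>0$ is known with $\sum_iL_iu_i^\star\le\Lambda$ for some $u^\star\in D^\star$. For any $\epsilon>0$, a point $u\in D$ with $d^\star-d(u)\le\epsilon$, and hence $\|\bar x(u)-x^\star\|^2\le2\epsilon/\theta$, can be computed with
\[
O\Bigl((1+\ln m)^2\bigl(1+(\Lambda^2/(\theta\epsilon))^{1/3}\bigr)\Bigr)
\]
calls.
\end{proposition}
\begin{proof}Deferred to Appendix~\ref{app:slater}.\end{proof}

\subsection{Convergence of the approximate primal solution}

The error bounds of \cite{LJ} take a square root of the dual gap, so they would turn a gap of order $k^{-3}$ into an infeasibility of order $k^{-3/2}$. We avoid this loss by reducing the residual directly.

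\begin{algorithm}\label{alg:res}
\leavevmode

\noindent\emph{Initialization}:
\begin{enumerate}
\item Given $R,\eta>0$, let $\mu_j=8^j\eta/R$ and $\delta_j=2^{-j-1}\eta/\mu_{j+1}$. Let $J$ be the least positive integer with $\mu_J\ge L$, and let $v_0=u_0$.
\end{enumerate}
\emph{Operation}:
\begin{enumerate}
\setcounter{enumi}{1}
\item For $j=0,\dots,J-1$, obtain $v_{j+1}$ from Proposition~\ref{pro:gap} with
\[
U=\{u\in D:\|u-v_j\|\le2\eta/\mu_j\},\qquad\chi(u)=\tfrac{\mu_j}2\|u-v_j\|^2,\qquad\epsilon=\tfrac12\mu_j\delta_j^2.
\]
\item Return $\hat u=\T_{\mu_J}(v_J)$. Declare success if $\mu_J\|\hat u-v_J\|\le4\eta$.
\end{enumerate}
\end{algorithm}

\begin{proposition}\label{pro:res}
Let Assumption~\ref{asm} hold. Algorithm~\ref{alg:res} makes $O(N(R/\eta))$ calls, all within distance $3R$ of $u_0$. If it succeeds, then $\res(\hat u)\le8\eta$ and $\|\hat u-u_0\|\le3R$. It succeeds whenever $R\ge\|u_0-u^\star\|$ for some $u^\star\in D^\star$.
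\end{proposition}
\begin{proof}Deferred to Appendix~\ref{app:res}.\end{proof}

Since success can be observed, neither the radius nor the accuracy has to be supplied in advance.

\begin{algorithm}\label{alg:main}
\leavevmode

\noindent\emph{Initialization}:
\begin{enumerate}
\item Record $u_1=\T_L(u_0)$. If $u_1=u_0$, stop. Otherwise, let $R=\|u_1-u_0\|/3$ and $\eta=LR$.
\end{enumerate}
\emph{Operation}: Repeat the following step.
\begin{enumerate}
\setcounter{enumi}{1}
\item Run Algorithm~\ref{alg:res}. If it succeeds, record $\hat u$ and halve $\eta$. Otherwise, double $R$.
\end{enumerate}
\end{algorithm}

Let $u_k$ be the last point recorded using at most $k$ calls. It need not be the point of the $k$th call; one further call gives $\bar x(u_k)$. We can now state the main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let Assumption~\ref{asm} hold, let $(u_k)$ be generated by Algorithm~\ref{alg:main} from any $u_0\in D$, and let $\varepsilon_k$ be given by \eqref{eq:eps}. Take any $u^\star\in D^\star$ and put $R_\star=\|u_0-u^\star\|$. Then, for every $k\ge1$,
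\begin{gather*}
d^\star-d(u_k)\le C\varepsilon_kR_\star^2,\\
\|\bar x(u_k)-x^\star\|\le C(\varepsilon_k/\theta)^{1/2}R_\star,\\
-C\varepsilon_kR_\star\|u^\star\|\le f(\bar x(u_k))-f^\star\le C\varepsilon_kR_\star(\|u^\star\|+R_\star),\\
\Delta(\bar x(u_k))\le C\varepsilon_kR_\star.
\end{gather*}
All calls and all recorded points lie within distance $7R_\star$ of $u^\star$.
\end{theorem}
\begin{proof}Deferred to Appendix~\ref{app:main}.\end{proof}

Theorem~\ref{thm:main} improves the order of every bound in \cite[Theorem~4.3]{LJ}, for a different method with the same oracle. It uses neither Assumption~2 nor Assumption~3 of that paper.

\begin{remark}
Assumption~\ref{asm}(c) is preserved when each equality is written as two inequalities. Splitting the multipliers into positive and negative parts does not increase $R_\star$. The method applied to this reformulation therefore has
\[
\varepsilon_k=\frac{S+2\|A\|_F^2}{\theta k^3},
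\]
where $\|A\|_F$ is the Frobenius norm and the row norms of $A$ are given. Thus the rate $O(1/k^3)$ is available for every problem in the class.
\end{remark}

\begin{remark}
Only local Lipschitz constants are needed. Let $X'\subseteq X$ be closed and convex and contain $\bar x(u)$ for all $u\in D$ with $\|u-u^\star\|\le7R_\star$. Replacing $X$ by $X'$ changes no call in this ball, and $u^\star$ remains optimal. By the last assertion of Theorem~\ref{thm:main}, it suffices that each $g_i$ be $L_i$-Lipschitz on $X'$.
\end{remark}

\section{Worst-case example}\label{sec:lower}

We now show that both terms of $\varepsilon_k$ are necessary. The construction is the classical chain with a resisting rotation \cite{Nem,OX}, scaled to the present parameters.

\begin{theorem}\label{thm:lower}
Let $k\ge1$, $\theta,R>0$, and $S,\sigma\ge0$ with $S+\sigma^2>0$. Consider a deterministic dual first-order method that starts at $u_0=0$, makes at most $k$ calls, and returns an arbitrary primal point $\hat x$. There is an instance of \eqref{eq:P} with $X=\R^{3k}$ that satisfies Assumption~\ref{asm} and Slater's condition, has $\sum_iL_i^2\le S$ and $\sigma_{\max}(A)\le\sigma$, has a dual solution of norm at most $R$, and satisfies
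\[
\theta\|\hat x-x^\star\|^2\ge10^{-4}\,\frac{R^2}\theta\Bigl(\frac S{k^3}+\frac{\sigma^2}{k^2}\Bigr).
\]
\end{theorem}
\begin{proof}Deferred to Appendix~\ref{app:lower}.\end{proof}

By \eqref{eq:e3}, a lower bound of the same order holds for $|f(\hat x)-f^\star|+R\Delta(\hat x)$. By \eqref{eq:e1}, and at the cost of one more call, it also holds for the dual gap. Theorem~\ref{thm:main} is therefore optimal up to an absolute constant for the distance, for the dual gap, and for suboptimality and infeasibility taken together. Since $\hat x$ is arbitrary, averaging the primal iterates cannot improve the order.

\section{Conclusions}\label{sec:concl}

We determined the dimension-free worst-case rate of deterministic dual first-order methods for strongly convex programs with Lipschitz convex constraints. The inequality constraints contribute $\sum_iL_i^2/k^3$, and the equality constraints contribute $\sigma_{\max}^2(A)/k^2$. A Lagrangian minimizer attains this rate. The lower bound uses affine constraints, so nonlinear and nondifferentiable constraints cost only a constant factor more.

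The method is not proposed as a practical algorithm. Its constants are very large, and each round evaluates integrals whose dimension grows with the number of learning steps. We have not bounded its arithmetic cost. Whether the same rate can be reached with inexpensive iterations remains open.

\section{Appendix}

We use Pr\'ekopa's theorem \cite{Pre}: the marginals of an integrable log-concave function are log-concave. It implies that the distribution function and the survival function of a log-concave density on $\R$ are log-concave. We also use three standard facts of convex analysis \cite{Roc,BC}. The minimax theorem holds for continuous concave-convex functions on compact convex sets. The subdifferential sum rule holds when all summands but one are finite everywhere. A proximal map and its complement $I-\operatorname{prox}$ are both nonexpansive.

\subsection{Proof of Lemma~\ref{lem:smooth}}\label{app:smooth}

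The map $c$ is $\sqrt{\theta L}$-Lipschitz on $X$. Let $s=\|\bar x(u)-\bar x(v)\|$. Adding \eqref{eq:growth} at $(\bar x(v),u)$ and at $(\bar x(u),v)$ gives
\[
\theta s^2\le(u-v)^T(\nabla d(v)-\nabla d(u))\le\sqrt{\theta L}\,s\|u-v\|.
\]
Hence $s\le\sqrt{L/\theta}\,\|u-v\|$, which proves \eqref{eq:lip}. The upper bound in \eqref{eq:quad} is $d(v)\le\Lag(\bar x(u),v)$. For the lower bound, \eqref{eq:growth} gives
\[
d(v)=\Lag(\bar x(v),u)+(v-u)^T\nabla d(v)\ge d(u)+(v-u)^T\nabla d(u)+\tfrac\theta2s^2-\sqrt{\theta L}\,s\|u-v\|,
\]
and the last two terms sum to at least $-\frac L2\|u-v\|^2$.

With $u^+=\T_\mu(u)$, we have $\nabla d(u)+\mu(u-u^+)\in\mathcal N_D(u^+)$. Thus $\res(u^+)\le(L+\mu)\|u^+-u\|$. Next, $v=\mathcal P_D[v+\nu/\mu]$ for every $\nu\in\mathcal N_D(v)$, so $\mu\|\T_\mu(v)-v\|\le\res(v)$. Finally, $\T_\mu-I$ is $3$-Lipschitz by \eqref{eq:lip}. These facts give \eqref{eq:step}.

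\subsection{Proof of Proposition~\ref{pro:err}}\label{app:err}

Let $\nu\in\mathcal N_D(u)$ attain the minimum in $\res(u)$. Then $\nu_i\le0$ for $i\le m$, $\nu^\circ=0$, and $\nu^Tu=0$.

The first inequality in \eqref{eq:e1} follows from \eqref{eq:growth} and $\Lag(x^\star,u)\le d^\star$. The second follows from $d^\star-d(u)\le(\nabla d(u)-\nu)^T(u^\star-u)$. The signs of $\nu$ give $\Delta(\bar x(u))\le\|\nabla d(u)-\nu\|$. Moreover,
\[
f(\bar x(u))-f^\star=d(u)-d^\star-u^T(\nabla d(u)-\nu)\le\|u\|\res(u).
\]
This proves \eqref{eq:e2}. For \eqref{eq:e3}, apply \eqref{eq:growth} at $u^\star$ and use $(u^\star)^Tc(x)\le\|u^\star\|\Delta(x)$.

\subsection{Proof of Lemma~\ref{lem:cut}}\label{app:cut}

Write $Z=Z(Q,\Phi,E)$. Fix any vector $a=\alpha+E^T\gamma\in\A$, represented as in the definition of $\A$. Let
\[
Y(z)=a^T(z-\bar z),\qquad Y_w=Y(z(w)),\qquad V_w=V(z(w)).
\]
Since $Y$ and $V$ are affine, $\Ex Y_w=0$ and $\Ex V_w\le1/100$. Steps 1--3 below hold for every such $a$ and will be used again in Appendix~\ref{app:tilt}.

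\emph{Step 1: growth around $z(w)$.} The function $\Phi_w$ remains convex after subtracting
\[
\sum_{i\le2m}\kappa_iz_i\ln z_i+\tfrac12\|z^\circ\|^2+\tfrac12\|Ez\|^2.
\]
For $z\in Q$, compare the values of $\Phi_w$ at $z(w)$ and at $z(w)+\tau(z-z(w))$, divide by $\tau$, and let $\tau\downarrow0$. This gives
\[
\Phi_w(z)-\varphi(w)\ge\sum_{i\le2m}\kappa_i\kl(z_i,z_i(w))+\tfrac12\|z^\circ-z^\circ(w)\|^2+\tfrac12\|E(z-z(w))\|^2.
\]
In particular, no term on the right is infinite. For $|\lambda|\le1$, Fenchel's inequality gives
\[
\kl(s,s')\ge\lambda s-(e^\lambda-1)s'\ge\lambda(s-s')-\lambda^2s'.
\]
Apply this with $\lambda\alpha_i/\kappa_i$ in place of $\lambda$. Apply $\frac12\|v\|^2\ge v^Tv'-\|v'\|^2$ to the quadratic terms, with $v'=\lambda\alpha^\circ$ and $v'=\lambda\gamma$. The result is
\begin{equation}\label{eq:basic}
\Phi_w(z)\ge\varphi(w)+\lambda(Y(z)-Y_w)-\lambda^2V_w,\qquad z\in Q,\ |\lambda|\le1.
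\end{equation}

\emph{Step 2: a log-concave substitute for $Y_w$.} Define
\[
\Pi(s)=\Ex\exp\Bigl(\varphi(w)-\min_{z\in Q}\bigl[\Phi_w(z)+|s-Y(z)|\bigr]\Bigr).
\]
The minimum is jointly convex in $(w,s)$, and the factor $e^{\varphi(w)}$ cancels the density of $w$. Hence $\Pi$ is log-concave by Pr\'ekopa's theorem. Taking $z=z(w)$ on one side, and using \eqref{eq:basic} with $\lambda\in\{0,\pm1\}$ on the other, we get
\[
\Ex\,e^{-|s-Y_w|}\le\Pi(s)\le\Ex\,e^{-\max\{|s-Y_w|-V_w,\,0\}}.
\]
Therefore $2\le\int\Pi\le2+2\Ex V_w\le2.02$. Let $T$ have density $\Pi/\int\Pi$, and let $T_0$ have density $\frac12\Ex\,e^{-|s-Y_w|}$. Then $\Ex T_0=0$, and the density of $T_0$ is at most $1.01$ times that of $T$.

We claim that
\begin{equation}\label{eq:grun}
\Pr(T\ge0)\le3/4.
\end{equation}
Otherwise $\Pr(T\le0)<1/4$, and the median $s_0$ of $T$ is positive. Log-concavity of the distribution function then gives $\Pr(T\le-s)\le\frac14\,2^{-s/s_0}$ for $s\ge0$. It follows that
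\[
\Ex\max\{-T_0,0\}\le\frac{1.01s_0}{4\ln2}<0.37s_0,\qquad\Ex\max\{T_0,0\}\ge s_0\Bigl(1-\frac{1.01}2\Bigr)=0.495s_0.
\]
This contradicts $\Ex T_0=0$.

\emph{Step 3: halfspaces.} Let $K\subseteq Q$ be nonempty and closed, with $Y\ge\tau$ on $K$. For each $w$, insert a minimizer of $\Phi_w$ over $K$ into the minimum defining $\Pi(s)$. Since $\int_{\tau-4}^\infty e^{-|s-Y(z)|}ds\ge2-e^{-4}$ for $z\in K$, we obtain
\begin{equation}\label{eq:half}
\frac{Z(K,\Phi,E)}Z\le\frac1{2-e^{-4}}\int_{\tau-4}^\infty\Pi(s)\,ds\le1.02\,\Pr(T\ge\tau-4).
\end{equation}

To prove the lemma, we may assume that $K$ is nonempty. Separating $K$ from the open $\|\cdot\|_\A$-ball of radius $4$ around $\bar z$ gives $a\in\A$ with $Y\ge4$ on $K$. Then \eqref{eq:grun} and \eqref{eq:half} yield $Z(K,\Phi,E)\le0.765\,Z$.

\subsection{Proof of Lemma~\ref{lem:tilt}}\label{app:tilt}

Write $Z=Z(Q,\Phi,E)$. We estimate the three changes separately and combine them by H\"older's inequality.

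\emph{The linear term.} The set $K=\{z\in Q:a^Tz\le4\}$ satisfies the hypothesis of Lemma~\ref{lem:cut}. For each $w$, a minimizer of $\Phi_w(z)+a^Tz$ either lies in $K$ or has $a^Tz>4$. Since $a^Tz\ge0$ on $Q$,
\begin{equation}\label{eq:H1}
Z(Q,\Phi+a^T(\cdot),E)\le Z(K,\Phi,E)+e^{-4}Z\le0.79\,Z.
\end{equation}

\emph{The concave term.} By hypothesis, $\max_{z\in Q}\min_{a'\in\A}[\ell(z)-a'^T(z-\bar z)]\le5$. The minimax theorem gives $a'\in\A$ such that $\ell\le5+Y$ on $Q$, where $Y(z)=a'^T(z-\bar z)$. Let $\Pi$ and $T$ be associated with $a'$ as in Appendix~\ref{app:cut}.

We have $Y\ge-5$ wherever $\ell\ge0$, so \eqref{eq:half} gives $\Pr(T\ge-9)\ge0.9/1.02>0.88$. By \eqref{eq:grun} and log-concavity of the survival function,
\[
\Pr(T\ge s)\le(0.75/0.88)^{s/9}\le e^{-s/60},\qquad s\ge0.
\]
Thus $\Ex e^{T/120}\le2$. Insert a minimizer of $\Phi_w-Y/120$ into the minimum defining $\Pi$, and use $\int e^{s/120-|s-Y(z)|}ds\ge2e^{Y(z)/120}$. This shows that
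\[
Z(Q,\Phi-Y/120,E)\le\frac Z2\int e^{s/120}\Pi(s)\,ds\le2.02\,Z.
\]
Consequently,
\begin{equation}\label{eq:H2}
Z(Q,\Phi-\ell/120,E)\le2.02\,e^{5/120}Z\le e\,Z.
\end{equation}

\emph{The new row.} Let $V_w$ now be associated with $6r\in\A$, and put $\varsigma_w=(1+V_w/9)^{1/2}$. For $|\lambda|\le3$, apply \eqref{eq:basic} to $6r$ with $\lambda/3$, and use $\frac12(s-r^Tz)^2\ge\lambda(s-r^Tz)-\frac12\lambda^2$. For all $z\in Q$ and $s\in\R$, this gives
\[
\tfrac12\Phi_w(z)+\tfrac12(s-r^Tz)^2\ge\tfrac12\varphi(w)+\max_{|\lambda|\le3}\bigl[\lambda s'-\tfrac12\lambda^2\varsigma_w^2\bigr],\qquad s'=s-r^Tz(w).
\]
The maximum equals $s'^2/(2\varsigma_w^2)$ if $|s'|\le3\varsigma_w^2$, and $3|s'|-9\varsigma_w^2/2$ otherwise. Hence
\begin{equation}\label{eq:H3}
\begin{split}
\frac1{\sqrt{2\pi}}\int\exp\Bigl(-\min_{z\in Q}\bigl[\tfrac12\Phi_w(z)+\tfrac12(s-r^Tz)^2\bigr]\Bigr)ds
&\le e^{-\varphi(w)/2}\Bigl(\varsigma_w+\frac{2e^{-9/2}}{3\sqrt{2\pi}}\Bigr)\\
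&\le1.003\,\varsigma_we^{-\varphi(w)/2}.
\end{split}
\end{equation}

\emph{Combination.} In $Z(Q,\Psi,E^+)$, write the integration variable as $(w,s)$. The function being minimized is at least
\[
\tfrac9{20}\bigl[\Phi_w(z)+a^Tz\bigr]+\tfrac1{20}\bigl[\Phi_w(z)-\ell(z)/120\bigr]+\bigl[\tfrac12\Phi_w(z)+\tfrac12(s-r^Tz)^2\bigr].
\]
Minimize the three brackets separately and integrate over $s$ using \eqref{eq:H3}. Then apply H\"older's inequality in $w$ with exponents $20/9$, $20$, and $2$. By \eqref{eq:H1}, \eqref{eq:H2}, and $\Ex\varsigma_w^2\le1+1/900$,
\[
\frac{Z(Q,\Psi,E^+)}Z\le0.79^{9/20}\,e^{1/20}\cdot1.003\,(1+1/900)^{1/2}\le e^{-1/20}.
\]

\subsection{Proof of Lemma~\ref{lem:learn}}\label{app:learn}

We argue by induction over the learning steps. Suppose that $\Sigma=I-H^TH$ is positive definite before such a step. Then $\|H\|\le1$.

Since Step~5 did not apply, Lemma~\ref{lem:cut} gives $z''\in K$ with $\|z''-\bar z\|_\A<4$. Therefore $M:=\ell_x(z')\ge\ell_x(z'')\ge0$. Since Step~4 did not apply, $\ell_{x'}(z')<-\epsilon/2$. Thus $x'\ne x$, and $s>0$.

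The function $\ell_{x'}-\ell_x$ is affine with gradient $\rho sh$. Its value at $\bar z$ is at least $\beta\theta s^2/2$ by \eqref{eq:growth}, and its value at $z'$ is below $-M-\epsilon/2$. With \eqref{eq:rho}, this gives
\begin{equation}\label{eq:fail}
\rho s\,h^T(\bar z-z')\ge M+\tfrac12\epsilon+\tfrac12\beta\theta s^2\ge M+s\sqrt{\beta\theta\epsilon}\ge M+10^9\rho s.
\end{equation}

Assumption~\ref{asm}(b) gives $|h_i|\le1$ for $i\le2m$, and \eqref{eq:rho} gives $\|h^\circ\|\le1$. Hence $|e_i|\le1+\|E_i\|\le\sqrt2\kappa_i$. The representation
\[
h=(e_1,\dots,e_{2m},h^\circ)+E^T(H\xi)
\]
shows that $h/(10\sqrt{W+2})\in\A$. Since $\|z'-\bar z\|_\A\le5$, inequality \eqref{eq:fail} yields $50\sqrt{W+2}\ge10^9$. Therefore $\sqrt W\ge1.9\cdot10^7$. Put $\Gamma=11\sqrt W$. Then $h/\Gamma\in\A$, and \eqref{eq:fail} also gives $M\le5\rho s\Gamma$.

We next verify the hypotheses of Lemma~\ref{lem:tilt}. We have $\ell_x(z'')\ge0$, and $\ell_x(z)\le M$ whenever $z\in Q$ and $\|z-z''\|_\A\le1$. By concavity along segments starting at $z''$,
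\[
\ell_x(z)\le M\max\{1,\|z-z''\|_\A\}\le5\rho s\Gamma\,(5+\|z-\bar z\|_\A),\qquad z\in Q.
\]
Since $\ell_{x'}(z')\le\ell_x(z')$, we also have
\[
\ell_{x'}(z)\le\ell_x(z)+\rho s\,h^T(z-z')\le\ell_x(z)+\rho s\Gamma\,(5+\|z-\bar z\|_\A).
\]
As $\ell=(\ell_x+\ell_{x'})/(11\rho s\Gamma)$, it follows that $\ell(z)\le5+\|z-\bar z\|_\A$. The set $\{\ell\ge0\}$ contains $K$, so it retains at least $0.9$ of the potential.

By construction, $a^T\bar z=8$ and $0\le a_i\le16\kappa_i/W$. Hence $\sum_i\bar z_ia_i^2/\kappa_i\le128/W$, so $a\in\A$. Finally, $6r_i=e_i/(10\sqrt W)$, so $6r\in\A$.

Lemma~\ref{lem:tilt} now applies. The step also increases the $\kappa_i$ in \eqref{eq:Phi}. This can only increase $\Phi$, and so can only decrease the potential further. The new triple is a state by \eqref{eq:psi}, because $\Omega$ remains convex.

The new matrix $\Sigma$ is $\Sigma^+=\Sigma-\tau\Sigma\xi\xi^T\Sigma$. Since $\tau\le1/2$ and $\xi^T\Sigma\xi\le1$, it is positive definite, with
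\begin{equation}\label{eq:SM}
(\Sigma^+)^{-1}=\Sigma^{-1}+\frac{\tau\,\xi\xi^T}{1-\tau\xi^T\Sigma\xi}.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:comp}}\label{app:comp}

By \eqref{eq:Zlow}, it suffices to find a point $\tilde z$ that always remains in $Q$ and always satisfies $\Phi(\tilde z)\le28805\beta$.

\emph{Step 1: the comparison point.} Let $\tilde u$ be the midpoint of $y_0$ and a maximizer of $F$ over $U$, and let $\delta=\tilde u-y_0$. Then
\begin{equation}\label{eq:mid}
F(\tilde u)\ge F(y_0)+2\epsilon,\qquad\|\delta\|\le R,\qquad|\delta_i|\le\tilde u_i\quad(i\le m).
\end{equation}
The last inequality holds because $\tilde u\pm\delta\in D$. Define
\[
\tilde z_i=\frac{L_i}\rho\max\{\delta_i,0\},\qquad\tilde z_{m+i}=\frac{L_i}\rho\max\{-\delta_i,0\}\quad(i\le m),\qquad\tilde z^\circ=\frac{\sqrt\beta}R\,\delta^\circ.
\]
Then $u(\tilde z)=\tilde u$. By \eqref{eq:rho} and the Cauchy--Schwarz inequality,
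\begin{equation}\label{eq:zt}
\sum_{i\le2m}\tilde z_i\le\beta,\qquad\sum_{i\le2m}\frac{\tilde z_i^2}{\omega_i}\le\beta,\qquad\|\tilde z^\circ\|^2\le\beta.
\end{equation}
In particular, $\tilde z$ belongs to the initial set $Q$.

\emph{Step 2: linearization errors.} Extend each $g_i$ to a convex $L_i$-Lipschitz function on $\R^n$ by the formula $\inf_{v\in X}[g_i(v)+L_i\|x-v\|]$. Let $\tilde x=\bar x(\tilde u)$. By the sum rule, the extensions have subgradients $L_iG_i$ at $\tilde x$, with $\|G_i\|\le1$, such that $\tilde x$ minimizes
\[
f(x)+\sum_{i\le m}\tilde u_iL_iG_i^Tx+(\tilde u^\circ)^TAx
\]
over $X$. Let $\zeta_i(x)=g_i(x)-g_i(\tilde x)-L_iG_i^T(x-\tilde x)\ge0$. For every $x\in X$ and every current point $y$,
\begin{equation}\label{eq:key}
0\le\sum_{i\le m}\tilde u_i\zeta_i(x)\le\Lag(x,\tilde u)-d(\tilde u)\le\ell_x(\tilde z).
\end{equation}
The middle inequality restates the minimizing property of $\tilde x$. The last one follows from \eqref{eq:ell}, \eqref{eq:mid}, and
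\[
\beta\Lag(x,q(\tilde z))=(\beta-1)\Lag(x,y)+\Lag(x,\tilde u)\ge(\beta-1)d(y)+\Lag(x,\tilde u).
\]
Thus no cutting step removes $\tilde z$, and $\ell(\tilde z)\ge0$ in every learning step.

Put $G_{m+i}=-G_i$. In a learning step, let $\nu_i=h_i-G_i^T\xi$ for $i\le2m$. Then $|\nu_i|\le2$, and for $i\le m$,
\[
|\nu_i|=|\nu_{m+i}|=\frac{|\zeta_i(x')-\zeta_i(x)|}{L_is}.
\]
Using $\nu_i^2\le2|\nu_i|$, then \eqref{eq:mid}, and then \eqref{eq:key}, we obtain
\begin{equation}\label{eq:noise}
\sum_{i\le2m}\tilde z_i\nu_i^2\le\frac2{\rho s}\sum_{i\le m}\tilde u_i\bigl(\zeta_i(x)+\zeta_i(x')\bigr)\le242\sqrt W\,\ell(\tilde z).
\end{equation}

\emph{Step 3: least squares.} For $i\le2m$, let $\vartheta_i=G_i-H^TE_i\in\R^n$ and $P_i=\vartheta_i^T\Sigma^{-1}\vartheta_i\ge0$, where $\Sigma=I-H^TH$. Initially $P_i\le1$. In a learning step, $\xi^T\vartheta_i=e_i-\nu_i$, and $\vartheta_i$ is replaced by $\vartheta_i-\tau e_i\Sigma\xi$. Write $\gamma=\xi^T\Sigma\xi$. By \eqref{eq:SM}, the new value of $P_i$ is
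\begin{align*}
P_i^+&=P_i-2\tau e_i(e_i-\nu_i)+\tau^2\gamma e_i^2+\frac{\tau\bigl((1-\tau\gamma)e_i-\nu_i\bigr)^2}{1-\tau\gamma}\\
&=P_i-\tau e_i^2+\frac{\tau\nu_i^2}{1-\tau\gamma}\le P_i-r_i^2+2\tau\nu_i^2.
\end{align*}
Let $\sum'$ denote summation over the learning steps made so far. Summing the last inequality gives $\|E_i\|^2=\sum'r_i^2\le1+2\sum'\tau\nu_i^2$. By \eqref{eq:zt}, \eqref{eq:noise}, and Lemma~\ref{lem:learn},
\begin{equation}\label{eq:Xi}
\Xi:=\sum_{i\le2m}\tilde z_i\|E_i\|^2\le\beta+{\sum}'\frac{484}{3600\sqrt W}\,\ell(\tilde z)\le\beta+10^{-8}{\sum}'\ell(\tilde z).
\end{equation}

\emph{Step 4: the value of $\Phi(\tilde z)$.} Since $\kappa_i\ge1$, we have $a_i\le28800\,r_i^2$. Therefore
\[
\Omega(\tilde z)\le28800\,\Xi-\tfrac1{2400}{\sum}'\ell(\tilde z).
\]
From \eqref{eq:psi} and $\ln v\le\sqrt v$,
\begin{equation}\label{eq:psib}
\psi_i(s,\kappa)\le\kappa s\sqrt{s/\omega_i}+\tfrac12\kappa^2s+\omega_i\le\kappa^2s+\frac{s^2}{2\omega_i}+\omega_i.
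\end{equation}
By \eqref{eq:zt} and $\sum_i\omega_i\le2\beta$, the first two terms of \eqref{eq:Phi} are thus at most $4\beta+\Xi$ at $\tilde z$. With \eqref{eq:Xi}, we conclude that
\[
\Phi(\tilde z)\le28805\beta+\Bigl(28801\cdot10^{-8}-\frac1{2400}\Bigr){\sum}'\ell(\tilde z)\le28805\beta.
\]

\subsection{Proof of Proposition~\ref{pro:gap}}\label{app:gap}

Consider first one run of Algorithm~\ref{alg:stage}. It makes $O(\beta)$ calls, all in $U$. In an ascent step, \eqref{eq:ell} and the convexity of $\chi$ give
\[
\beta F(q(z'))\ge(\beta-1)F(y)+F(y_0)+2\epsilon+\ell_{x'}(z').
\]
Since $F(y)<F(y_0)+\epsilon$ before the step, $F(y)$ increases by at least $\epsilon/(2\beta)$. Hence $F(y)$ never decreases, and there are at most $2\beta$ ascent steps.

Suppose that $\max_UF\ge F(y_0)+4\epsilon$. The initial potential is at most $1$, because initially $\Phi\ge0$ and $t=0$. Ascent steps leave it unchanged, and every other step multiplies it by at most $e^{-1/20}$. By Lemma~\ref{lem:comp}, $Q$ stays nonempty and there are at most $576100\beta$ such steps. The limit of $10^6\beta$ rounds is not reached, so the run ends with $F(y)\ge F(y_0)+\epsilon$. It follows in every case that a run started with gap at most $5\epsilon$ ends with gap at most $4\epsilon$.

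Now let $\epsilon$ be the target accuracy. Take any $v\in U$ and maximize $\nabla d(v)^Tu-\chi(u)$ over $u\in U$. By \eqref{eq:quad}, the maximizer has gap at most $2LR^2$. Let $J\ge0$ be least with $(5/4)^J\epsilon\ge2LR^2$. Run Algorithm~\ref{alg:stage} with tolerances $(5/4)^j\epsilon/5$ for $j=J,\dots,1$, each time from the previous point. The final gap is at most $\epsilon$.

To count the calls, note that $N(\lambda s)\le\lambda N(s)$ for $\lambda\ge1$, and that
\begin{equation}\label{eq:N}
\sum_{j=0}^JN\bigl((4/5)^js\bigr)=O(J+N(s)),\qquad\ln(1+Ls)=O(N(s)).
\end{equation}
Since $J=O(1+\ln(1+LR^2/\epsilon))$, the total is $O(N(R^2/\epsilon))$.

\subsection{Proof of Proposition~\ref{pro:slater}}\label{app:slater}

Use Algorithm~\ref{alg:stage} with $\chi=0$, $U=\{u\in\R_+^m:\sum_iL_iu_i\le\Lambda\}$, and
\[
\beta=\bigl\lceil10^{10}\bigl(1+(\Lambda^2/(\theta\epsilon))^{1/3}\bigr)\bigr\rceil,\qquad\rho=\Lambda/\beta,\qquad\omega_i=\beta/m.
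\]
Allow $10^6(1+\ln m)^2\beta$ rounds. The first inequality of \eqref{eq:rho} still holds. When $p=0$, it is the only one used in the proof of Lemma~\ref{lem:learn}.

In the proof of Lemma~\ref{lem:comp}, the bound $|\delta_i|\le\tilde u_i$ now gives $\sum_i\tilde z_i\le\Lambda/\rho=\beta$. Hence $\tilde z_i/\omega_i\le m$. The second inequality of \eqref{eq:zt} was used only together with \eqref{eq:psib}, and we replace both by
\[
\psi_i(\tilde z_i,\kappa)\le\kappa\tilde z_i\ln m+\tfrac12\kappa^2\tilde z_i+\omega_i\le\kappa^2\tilde z_i+\tfrac12\tilde z_i\ln^2m+\omega_i.
\]
The other steps are unchanged, and they give $\Phi(\tilde z)\le(28805+\frac12\ln^2m)\beta$. As in Appendix~\ref{app:gap}, one run therefore reduces a gap of at most $5\epsilon$ to at most $4\epsilon$.

Start from $u=0$, and let $s=\|\bar x(0)-x^\star\|$. By \eqref{eq:growth} at $u^\star$ and the identity $(u^\star)^Tc(x^\star)=0$,
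\[
d^\star-d(0)\le\Lambda s-\tfrac\theta2s^2\le\frac{\Lambda^2}{2\theta}.
\]
Since $\max_Ud=d^\star$, geometrically decreasing tolerances reach the target after $O(1+\ln(1+\Lambda^2/(\theta\epsilon)))$ runs. Summing their costs as in \eqref{eq:N} gives the stated bound.

\subsection{Proof of Proposition~\ref{pro:res}}\label{app:res}

In stage $j$, the squared radius divided by the tolerance is
\[
\frac{(2\eta/\mu_j)^2}{\mu_j\delta_j^2/2}=2^{11-j}\,\frac R\eta.
\]
Also $J=O(1+\ln(1+LR/\eta))$. The bound on the number of calls follows from Proposition~\ref{pro:gap} and \eqref{eq:N}.

All calls lie within $\sum_j2\eta/\mu_j\le16R/7$ of $u_0$. On success, $\|\hat u-v_J\|\le4\eta/\mu_1=R/2$, so $\|\hat u-u_0\|\le3R$. Moreover, \eqref{eq:step} gives $\res(\hat u)\le8\eta$.

It remains to prove success when $R\ge\|u_0-u^\star\|$. Let $\operatorname{prox}_\mu(v)$ be the maximizer of $d-\frac\mu2\|\cdot-v\|^2$ over $D$. For $u\in D$ and $\nu\in\mathcal N_D(u)$, the optimality condition shows that $u=\operatorname{prox}_\mu(u-(\nabla d(u)-\nu)/\mu)$. Nonexpansiveness gives $\mu\|\operatorname{prox}_\mu(u)-u\|\le\res(u)$. Since $I-\operatorname{prox}_\mu$ is also nonexpansive,
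\begin{equation}\label{eq:prox}
\mu\|\operatorname{prox}_\mu(v)-v\|\le\res(u)+\mu\|u-v\|,\qquad u,v\in D.
\end{equation}

Let $\hat v_j=\operatorname{prox}_{\mu_j}(v_j)$ and $\eta_j=\mu_j\|\hat v_j-v_j\|$. The optimality condition gives $\res(\hat v_j)\le\eta_j$. We show by induction that $\eta_j\le(2-2^{-j})\eta$. For $j=0$, apply \eqref{eq:prox} with $u=u^\star$. If the bound holds for $j$, then $\hat v_j$ lies in the set $U$ of stage $j$, and strong concavity gives $\|v_{j+1}-\hat v_j\|\le\delta_j$. Then \eqref{eq:prox} with $u=\hat v_j$ yields $\eta_{j+1}\le\eta_j+2^{-j-1}\eta$, which completes the induction.

Finally, \eqref{eq:step} with $v=\hat v_{J-1}$ gives
\[
\mu_J\|\hat u-v_J\|\le2\eta+3\mu_J\delta_{J-1}\le4\eta.
\]

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

By \eqref{eq:step} with $v=u^\star$, we have $\|u_1-u_0\|\le3R_\star$ and $\res(u_1)\le2L\|u_1-u_0\|$. If $u_1=u_0$, this point is optimal and there is nothing more to prove. Otherwise, the initial parameters satisfy $R\le R_\star$ and $\res(u_1)\le6\eta$.

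By Proposition~\ref{pro:res}, $R$ is doubled only when $R<R_\star$. Thus $R\le2R_\star$ throughout, and all calls and recorded points lie within $7R_\star$ of $u^\star$. The last recorded point always has residual at most $16\eta$, where $\eta$ is the current tolerance.

Number the runs of Algorithm~\ref{alg:res} by $j=0,1,\dots$. The ratio $R/\eta$ doubles after every run, so in run $j$ it equals $s_j=2^j/L$. Suppose that the $k$th call belongs to run $j$, where the initial call is assigned to run $0$. Then
\[
\res(u_k)\le32R_\star/s_j,\qquad k\le C_1N(s_j),
\]
for an absolute constant $C_1\ge1$. The second inequality follows from Proposition~\ref{pro:res} and \eqref{eq:N}.

One of the three terms of $N(s_j)$ is therefore at least $k/(3C_1)$. If it is the first, then $1/s_j\le L\le k^3\varepsilon_k\le27C_1^3\varepsilon_k$. If it is the second, then $1/s_j\le27C_1^3S/(\theta k^3)$. If it is the third, then $1/s_j\le9C_1^2\sigma^2/(\theta k^2)$. In all cases,
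\[
\res(u_k)=O(\varepsilon_kR_\star).
\]
The four bounds now follow from Proposition~\ref{pro:err} and $\|u_k-u^\star\|\le7R_\star$.

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $n=3k$, $X=\R^n$, and $f(x)=\frac\theta2\|x\|^2$. Define $M\in\R^{n\times n}$ by $(Mx)_i=x_i-x_{i-1}$ for $2\le i\le2k$, and $(Mx)_i=x_i$ otherwise. Then $\|M\|\le2$ and $\|M^{-1}\|\le2k$. Let $P$ be an orthogonal matrix. Let $G$ be diagonal with entries $\pm1$, where $G_{ii}=1$ unless $k<i\le2k$. For $\lambda>0$, put
\[
c_0(x)=\lambda P(\tau\mathbf e-MGx),\qquad\mathbf e=(1,0,\dots,0)^T,\qquad\tau=\frac{\lambda R}{2\theta(2k)^{3/2}}.
\]

Consider first the constraint $c_0(x)=0$. Its solution $x^0$ has $x^0_i=\tau G_{ii}$ for $i\le2k$, and $x_i^0=0$ otherwise. Its multiplier is
\[
w^0=\frac{\theta\tau}\lambda P(2k,2k-1,\dots,1,0,\dots,0)^T,\qquad\|w^0\|\le R/2.
\]
The answer to a call at $w$ is determined by
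\[
\bar x(w)=\frac\lambda\theta GM^TP^Tw,\qquad c_0(\bar x(w))=\lambda P\Bigl(\tau\mathbf e-\frac\lambda\theta MM^TP^Tw\Bigr).
\]

We choose the orthonormal columns of $P$ as the calls arrive. Before call $j$, the columns $1,\dots,j-1$ and $2k+1,\dots,2k+j-1$ are fixed. Given the query $w$, fix column $2k+j$ so that $w$ lies in the span of the fixed columns. Then fix column $j$ as any unit vector orthogonal to them.

Both $P^Tw$ and $M^TP^Tw$ are then supported on $\{1,\dots,j-1\}\cup\{2k+1,\dots,2k+j\}$. Multiplication by $M$ adds at most the index $j$. Hence the answer depends neither on the columns that are still free nor on $G$. After the method returns $\hat x$, complete $P$ and choose the free signs so that $G_{ii}\hat x_i\le0$ for $k<i\le2k$. Then
\begin{equation}\label{eq:lb}
\|\hat x-x^0\|^2\ge k\tau^2=\frac{\lambda^2R^2}{32\theta^2k^2}.
\end{equation}

If $\sigma^2/k^2\ge S/k^3$, use this equality constrained instance with $\lambda=\sigma/2$. The constant $\sigma_{\max}(A)=\lambda\|M\|\le\sigma$ does not depend on $P$ or $G$, and \eqref{eq:lb} gives
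\[
\|\hat x-x^\star\|^2\ge\frac{\sigma^2R^2}{128\theta^2k^2}.
\]

Otherwise, let $\lambda^2=S/(24k)$ and use the $6k$ inequalities $\pm(c_0(x))_i\le\iota$, with a small $\iota>0$. Each has Lipschitz constant $L_i=2\lambda$, so $\sum_iL_i^2=S$, and $x^0$ is a Slater point. A call at $(u^+,u^-)$ is answered as above with $w=u^+-u^-$, so \eqref{eq:lb} remains valid.

Let $d_0$ be the dual function of the equality constrained problem, and let $w^\iota$ maximize $d_0(w)-\iota\|w\|_1$. The positive and negative parts of $w^\iota$ form a dual solution of the inequality constrained problem, with norm $\|w^\iota\|$. Since $d_0$ is strongly concave with modulus at least $\lambda^2/(4\theta k^2)$,
\[
\|w^\iota-w^0\|\le\frac{4\theta k^2\sqrt{3k}}{\lambda^2}\,\iota,\qquad\|x^\star-x^0\|\le\frac{2\lambda}\theta\|w^\iota-w^0\|.
\]
These bounds do not depend on $P$ or $G$. We may thus fix $\iota$ in advance so that $\|w^\iota\|\le R$ and $\|x^\star-x^0\|\le\tau\sqrt k/2$. Then \eqref{eq:lb} gives
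\[
\|\hat x-x^\star\|^2\ge\frac{k\tau^2}4=\frac{SR^2}{3072\,\theta^2k^3}.
\]
In each case the term used is at least half of $S/k^3+\sigma^2/k^2$. This proves the theorem.

\end{document}
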